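# The Price of Luckiness in Multiscale Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multiscale prediction with expert advice, the regret against each expert should scale with that expert's known loss range. Pérez-Ortiz and Koolen showed that such guarantees can be combined with luckiness, which includes constant expected pseudoregret on i.i.d. losses with a gap. We show that the two goals nevertheless compete, and we determine the trade-off. Take countably many experts with ranges $\sigma_k=2^k$. A time-uniform worst-case bound with leading term $(c+o(1))\sigma_k\sqrt{t\ln\sigma_k}$ is attainable exactly when $c\ge\sqrt2$, but it is compatible with luckiness under a gap exactly when $c\ge2$. In between, every algorithm has expected pseudoregret at least $t^{1-c^2/4-o(1)}$ on one fixed distribution with gap one. Moreover, no value of $c$ permits light tails. On the same distribution, the total excess risk of every deterministic algorithm has tail exponent at most $\min\{c^2/2-1,\,c^2/4\}$. For each $c\ge\sqrt2$, one algorithm attains both exponents on all distributions with a gap. For general ranges, we prove upper and lower pseudoregret bounds governed by a Kraft-type sum of squared ranges.

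## 1 Introduction

In *prediction with expert advice*, safety and adaptation to easy data usually go together. If all losses lie in a common range, Hedge with decreasing learning rates has worst-case regret of the optimal order. It also has constant pseudoregret when the losses are i.i.d. and one expert is better than the rest by a gap [Mourtada and Gaïffas, 2019].

In the multiscale problem, each expert has its own range. Geometrically growing ranges are a central case, as they arise from grids of prices in auctions [Bubeck et al., 2019] and grids of radii in model selection [Foster et al., 2017]. Pérez-Ortiz and Koolen [2022] brought luckiness to this problem with their algorithm MUSCADA. Their guarantees invite two improvements: a sharper worst-case constant, and a pseudoregret bound that does not grow with the largest range. This leads to our question: *how lucky can an algorithm be, given its worst-case guarantee?*

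We find that each improvement is possible, but that they cannot both be pushed to the limit. A worst-case guarantee against a large-scale expert forces the learner to put some weight on it for as long as noise hides its gap. For range $\sigma_k$ and gap $d_k$, this lasts about $\sigma_k^2/d_k^2$ rounds. The cost of that weight is therefore *quadratic* in $\sigma_k$, whereas its cost in a worst-case bound is linear.

**Full-information online learning.** Experts are indexed by a finite or countable set $K\ni0$ and have known scales $\sigma_k>0$. In round $t$, the learner picks a distribution $\boldsymbol w_t$ on $K$ with $\langle\boldsymbol w_t,\boldsymbol\sigma\rangle<\infty$, and then sees losses $\ell_{t,k}\in[-\sigma_k,\sigma_k]$. An algorithm is a deterministic measurable rule for choosing $\boldsymbol w_t$ from past losses. We write

$$L_{t,k}=\sum_{i\le t}\ell_{i,k},\qquad R_{t,k}=\sum_{i\le t}\langle\boldsymbol w_i,\boldsymbol\ell_i\rangle-L_{t,k}.$$

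A law $\mathbf P$ of i.i.d. loss vectors *has a gap* if there is an expert $k^*$ such that $d_k=\mathbf E[\ell_{t,k}-\ell_{t,k^*}]$ satisfies $d_{\min}=\inf_{k\ne k^*}d_k>0$. The coordinates may be dependent. The cumulative *excess risk* is

$$\mathcal E_t=\sum_{i\le t}\langle\boldsymbol w_i,\boldsymbol d\rangle .$$

It increases to a limit $\mathcal E_\infty\le\infty$, and its mean is the expected pseudoregret $\mathbf E[R_{t,k^*}]$. Lemma A.1 provides the integrability needed here and below.

**Existing results.** Worst-case multiscale bounds are due to Foster et al. [2017], Cutkosky and Orabona [2018], Bubeck et al. [2019] and Chen et al. [2021]. Bubeck et al. also show that a logarithm of the scale ratio is unavoidable. For finitely many experts with prior $\boldsymbol\pi$, Tuning 1 of MUSCADA has leading term $2\sigma_k\sqrt{2v_t\ln(\sigma_k/(\pi_k\sigma_{\min}))}$, where $v_t\le4t$ depends on the data. It has constant pseudoregret under Massart's condition. Under a gap, Tuning 2 gives

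$$\mathbf E[R_{t,k^*}]=O\Big(\sum_{k\ne k^*}\frac{\sigma_{\max}^2}{d_k}\ln\frac{\sigma_{\max}^2}{d_k^2}\Big)$$

for small gaps [Pérez-Ortiz and Koolen, 2022, Theorem 3.2].

Later work on heavy-tailed losses replaces ranges by a common bound $M$ on second moments. Moulin et al. [2025] obtain pseudoregret $O(M\ln(|K|t)/d_{\min})$. Shibukawa and Ito [2026] obtain $O(M\ln|K|/d_{\min})$ for known $M$, with a matching lower bound. On our instances, $M=\sigma_{\max}^2$. These lower bounds do not relate pseudoregret to a worst-case guarantee.

Two other lines of work are related in spirit. Koolen [2013] studies trade-offs among worst-case regrets against different experts. Fan and Glynn [2021] show that optimized stochastic bandit algorithms have polynomial regret tails. Those tails come from sampling the best arm too rarely, which cannot happen under full information.

### 1.1 Main results

All our lower bounds use one family of distributions. Given gaps $0<d_k\le\sigma_k$ for $k\neq0$, let $\mathbf P_{\boldsymbol d}$ give expert $0$ loss zero, and give each other expert independent losses in $\{-\sigma_k,\sigma_k\}$ with mean $d_k$. We write $\mathbf P_{\mathbf 1}$ when all gaps equal one.

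**Geometric scales.** We classify algorithms by their leading worst-case constant $c=\sqrt{2p}$.

**Definition 1.1 (Safety).** Let $\sigma_k=2^k$ for $k=0,1,2,\dots$, and let $p>0$. An algorithm is *$p$-safe* if there are numbers $p_k\to p$ and $C<\infty$ such that, for all loss sequences, all $t\ge1$ and all $k$,

$$R_{t,k}\le\sigma_k\sqrt{2p_k\,t\ln(2\sigma_k)}+C\sigma_k\ln(2\sigma_k).$$

**Theorem 1.2 (The price of luckiness).** *Let $\sigma_k=2^k$. A $p$-safe algorithm exists if and only if $p\ge1$. Fix $p\ge1$ and put $\theta(p)=\min\{p-1,\,p/2\}$.*

*(a) There is a $p$-safe algorithm such that, for every $\mathbf P$ with a gap, as $t,x\to\infty$,*

$$\mathbf E[R_{t,k^*}]=O\big(t^{(1-p/2)_+}\big)\qquad\text{and}\qquad\mathbf P\{\mathcal E_\infty\ge x\}\le x^{-\theta(p)+o(1)}.$$

*(b) Under $\mathbf P_{\mathbf 1}$, every $p$-safe algorithm has*

$$\mathbf E[R_{t,0}]\ge t^{1-p/2-o(1)}\qquad\text{and}\qquad\mathbf P_{\mathbf 1}\{\mathcal E_\infty\ge x\}\ge x^{-\theta(p)-o(1)}.$$

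The table summarizes the best possible guarantees under a gap, up to $o(1)$ in the exponents.

| Worst-case constant | Expected pseudoregret | Tail exponent of $\mathcal E_\infty$ |
|---|---|---|
| $c=\sqrt2$ (optimal) | $\sqrt t$ | $0$ |
| $\sqrt2<c<2$ | $t^{1-c^2/4}$ | $c^2/2-1$ |
| $c\ge2$ | constant | $c^2/4$ |

Thus an algorithm with the optimal constant is essentially as slow on $\mathbf P_{\mathbf 1}$ as on adversarial data. This remains true if it is designed with knowledge of $\mathbf P_{\mathbf 1}$.

**General scales.** Given numbers $r_k\ge2$ and $S\ge0$, consider the guarantee

$$R_{t,k}\le\sigma_k\big(r_k\sqrt t+r_k^2\big)+S\sqrt t\qquad\text{for all loss sequences, }t\text{ and }k.\tag{1}$$

The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $\Lambda_k=1+(\ln(2\sigma_k/d_k))_+$.

**Theorem 1.3 (Pseudoregret under a worst-case constraint).**

*(a) Suppose that $S=10\sum_k\sigma_kr_ke^{-r_k^2/2}$ is finite, and that $\sum_kr_ke^{-r_k^2/2+z/\sigma_k}<\infty$ for all $z>0$. The second condition follows from the first if $\inf_k\sigma_k>0$. Then some algorithm satisfies (1) and, for every $\mathbf P$ with a gap and every $T$,*

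$$\mathbf E[R_{T,k^*}]\lesssim\frac{\sigma_{k^*}^2r_{k^*}^2}{d_{\min}}+\sigma_{k^*}r_{k^*}^2+Sr_{k^*}+\sum_{k\ne k^*}r_ke^{-r_k^2/2}\min\Big\{\Lambda_kd_kT,\frac{\sigma_k^2}{d_k}\Big\}.$$

*(b) If an algorithm satisfies (1) for some $S$, then under every $\mathbf P_{\boldsymbol d}$,*

$$\mathbf E[R_{T,0}]\gtrsim\sum_{k\in J}r_k^{-5}e^{-r_k^2/2}\min\Big\{d_kT,\frac{\sigma_k^2}{d_k}\Big\},$$

*where $J=\{k\ne0:\ \sigma_k\ge Sr_k\text{ and }\min\{T,\sigma_k^2/d_k^2\}\ge4r_k^8\}$.*

On $J$, the two sums agree term by term up to the factors $r_k^6$ and $\Lambda_k$, which are logarithmic for the usual tunings. Suppose, for example, that $K$ is infinite and $r_k^4/\sigma_k\to0$. Taking $d_k=\min\{1,\sigma_k\}$ and $T\to\infty$ shows that luckiness under (1) requires

$$\sum_k\sigma_k^2\,r_k^{-5}e^{-r_k^2/2}<\infty .$$

The same condition with $r_k$ in place of $r_k^{-5}$ suffices, for a suitable $S$. In contrast, the sum $S$ in the worst-case bound involves only the first power of $\sigma_k$.

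**Outline.** Section 2 introduces the algorithm and bounds its worst-case regret. Section 3 proves the upper bounds on stochastic data, including one for Talagrand's example. Section 4 proves the lower bounds, and Section 5 discusses their scope. The supporting proofs are in the appendices.

## 2 The THIMBLE Multiscale Algorithm

We call the algorithm THIMBLE (thresholded mixture of bounded learning rates). It is shown in Figure 1. Like MUSCADA, it normalizes its weights by shifting all cumulative losses by a common offset.

**The potential.** Let $\kappa(\eta)=-\eta-\ln(1-\eta)$. For integers $t\ge0$, define

$$\Psi_t(x)=\int_0^1\frac{\cosh(\eta x)e^{-t\kappa(\eta)}-1}{\eta^2}\,\mathrm d\eta,\qquad\text{so that}\qquad\Psi_t'(x)=\int_0^1\frac{\sinh(\eta x)}{\eta}e^{-t\kappa(\eta)}\,\mathrm d\eta .$$

Integrating over learning rates follows Koolen and Van Erven [2015]. This particular mixture is a discrete-time counterpart of the erfi potential, which gave sharp constants for two experts [Harvey et al., 2023] and for unconstrained learning [Zhang et al., 2022].

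> **Parameters:** numbers $r_k\ge2$ and thresholds $\varepsilon_k\in[0,1]$. Put $u_k=5r_ke^{-r_k^2/2}$.
>
> For $t=0,1,2,\dots$, play in round $t+1$ the weights
> $$w_{t+1,k}=\Big(u_k\Psi_t'\Big(\frac{-L_{t,k}-a_t}{\sigma_k}\Big)-\varepsilon_k\Big)_+,$$
> where $a_t\in\mathbb R$ makes them sum to one.

*Figure 1: THIMBLE.*

For finite $K$, each round requires one monotone scalar root search. In general, we assume that

$$S:=2\sum_k\sigma_k(u_k+\varepsilon_kr_k^2)<\infty\qquad\text{and}\qquad\sum_ku_ke^{z/\sigma_k}<\infty\quad\text{for all }z>0.\tag{2}$$

**The thresholds.** A tiny weight on a large-scale expert can accumulate a large excess risk. The threshold sets that weight to zero unless the expert has done unusually well. We need thresholds only for the tail exponent $p-1$. They correspond to the modified potential

$$f_{t,k}(x)=\min_{z\ge x}\{u_k\Psi_t(z)-\varepsilon_kz\}.$$

**Lemma 2.1.** *The function $f_{t,k}$ is convex, with derivative $(u_k\Psi_t'-\varepsilon_k)_+$, and $f_{0,k}(0)\le0$. With $\beta_{t,k}=r_k\sqrt t+r_k^2$:*

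1. *$f_{t+1,k}(x+g)\le f_{t,k}(x)+gf_{t,k}'(x)$ for all $x$ and all $|g|\le1$;*
2. *$f_{t,k}'(\beta_{t,k})>1$;*
3. *$f_{t,k}(x)\ge(x-\beta_{t,k})_+-2u_k\sqrt t-\varepsilon_k\beta_{t,k}$ for all $x$.*

These properties give the worst-case guarantee. Both proofs are in Appendix A.

**Proposition 2.2.** *Under (2), THIMBLE is well defined and satisfies (1). Its offsets obey*

$$-L_{t,k}-a_t\le\sigma_k\beta_{t,k}\qquad\text{for all }t\text{ and }k.\tag{3}$$

## 3 Multiscale Luckiness under a Gap

We split the excess risk into a part $U$, which pays for recognizing the best expert, and one part for the fluctuations of each other expert. The proof is in Appendix B.

**Proposition 3.1.** *Assume (2), and let $\mathbf P$ have a gap. Let the integer $t_0\ge1$ and the number $b\ge\sigma_{k^*}$ be such that, on all loss sequences,*

$$-L_{t,k^*}-a_t\le b\sqrt t\qquad\text{for }t\ge t_0.\tag{4}$$

*Then there are nonnegative random variables $U$ and $V_{T,k}$ such that, for all $T\le\infty$,*

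$$\mathcal E_T\le\mathcal E_{t_0}+U+\sum_{k\ne k^*}V_{T,k}.$$

*For each $q\ge1$, with $C_q$ depending only on $q$, they satisfy*

$$\|U\|_q\le C_q\,b^2/d_{\min},\tag{5}$$

$$\mathbf E[V_{T,k}]\le u_k\min\{\Lambda_kd_kT,\ 6\sigma_k^2/d_k\},\tag{6}$$

$$\|V_{\infty,k}\|_q\le8q\,(u_k\Lambda_k)^{1/q}\sigma_k^2/d_k,\tag{7}$$

$$\mathbf P\{V_{\infty,k}>0\}\le u_k\Lambda_k/\varepsilon_k\qquad\text{if }\varepsilon_k>0.\tag{8}$$

By (3), condition (4) always holds with $t_0=\lceil r_{k^*}^2\rceil$ and $b=2\sigma_{k^*}r_{k^*}$. We use these values in the next two proofs.

*Proof of Theorem 1.3(a).* Take all $\varepsilon_k=0$. Proposition 2.2 gives (1), and hence $\mathbf E[\mathcal E_{t_0}]=\mathbf E[R_{t_0,k^*}]\lesssim\sigma_{k^*}r_{k^*}^2+Sr_{k^*}$. Add (5) with $q=1$ and the sum of (6) over $k\ne k^*$. □

*Proof of Theorem 1.2(a).* Choose

$$r_k^2=2p\ln\sigma_k+8\ln(k+2),\qquad\varepsilon_k=\sigma_k^{-1}(k+2)^{-3}.$$

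Then $r_k\ge2$ and $u_k=O(\sigma_k^{-p}(k+2)^{-7/2})$, so (2) holds for $p\ge1$. Since $(r_k+S/\sigma_k)^2\sim2p\ln(2\sigma_k)$, the guarantee (1) makes THIMBLE $p$-safe.

Now fix $\mathbf P$ with a gap, and note that $\Lambda_k=O(k+1)$. For $p\ge2$, the bounds $6u_k\sigma_k^2/d_{\min}$ from (6) are summable. For $1\le p<2$, bound the minimum in (6) by a weighted geometric mean:

$$\mathbf E[V_{T,k}]\le u_k(\Lambda_kd_kT)^{1-p/2}(6\sigma_k^2/d_k)^{p/2}\le6u_k\sigma_k^p\Lambda_k\,d_{\min}^{1-p}\,T^{1-p/2}.$$

The sum over $k$ is $O(T^{1-p/2})$. Together with (5), this proves the claim about the mean.

For the tail, Markov's inequality reduces the claim to showing $\mathbf E[\mathcal E_\infty^q]<\infty$ for $0<q<\theta(p)$. The variable $\mathcal E_{t_0}$ is bounded by Lemma A.1, and $U$ has all moments.

If $p>2$, we may assume $1\le q<p/2$. Then (7) is at most $\sigma_k^{2-p/q+o(1)}$ as $k\to\infty$. This is summable, and Minkowski's inequality finishes the proof.

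If $p\le2$, then $q<p-1\le1$. Hölder's inequality, (6) and (8) give

$$\mathbf E[V_{\infty,k}^q]\le\mathbf E[V_{\infty,k}]^q\,\mathbf P\{V_{\infty,k}>0\}^{1-q}\le\sigma_k^{(2-p)q+(1-p)(1-q)+o(1)}=\sigma_k^{q+1-p+o(1)}.$$

This is summable too, and $x\mapsto x^q$ is subadditive. □

**Removing the largest scale.** A prior that is discounted by squared scales yields luckiness at the scale of the best expert.

**Corollary 3.2.** *Let $\sigma_{\min}=\inf_k\sigma_k>0$, let $\boldsymbol\pi$ be a positive prior, and put $H_k=1+\ln(\sigma_k/(\pi_k\sigma_{\min}))$. THIMBLE can be tuned so that $R_{t,k}\lesssim\sigma_k(\sqrt{tH_k}+H_k)$ always, and, under a gap,*

$$\mathbf E[R_{t,k^*}]\lesssim H_{k^*}\big(\sigma_{k^*}^2/d_{\min}+\sigma_{k^*}\big).$$

*Proof.* Let $r_k$ be the least $r\ge2$ with $re^{-r^2/2}\le\pi_k\sigma_{\min}^2/\sigma_k^2$. Then $r_k^2\lesssim H_k$ and $S\le10\sigma_{\min}$. The sum in Theorem 1.3(a) is at most $\sigma_{\min}^2/d_{\min}$. □

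**Talagrand's example.** Pérez-Ortiz and Koolen ask about luckiness for countably many experts, and point to an example of Talagrand [2014, Chapter 2]. We take its online analog to be $\sigma_k=1/\sqrt{\ln(k+2)}$. Under a gap, luckiness then holds uniformly in the identity of the best expert.

**Corollary 3.3.** *For $\sigma_k=1/\sqrt{\ln(k+2)}$, $k\ge0$, THIMBLE can be tuned so that $\sup_kR_{t,k}\lesssim\sqrt t$ always, and $\mathbf E[R_{t,k^*}]\lesssim1/d_{\min}$ under a gap.*

*Proof.* Take $r_k^2=8\ln(k+2)$ and $\varepsilon_k=0$, so that (2) holds. Let $t\ge1$. If $\ln(k+2)\le2t$, then $\sigma_k\beta_{t,k}\le15\sqrt t$. Otherwise, pick $j$ with $t\le\ln(j+2)\le2t$, and note that $|L_{t,k}-L_{t,j}|\le2\sqrt t$. Applying (1) and (3) to $k$ or to $j$ gives

$$R_{t,k}\le(17+S)\sqrt t\qquad\text{and}\qquad-L_{t,k}-a_t\le17\sqrt t.$$

Now use Proposition 3.1 with $t_0=1$ and $b=17$, together with $\sum_ku_k\sigma_k^2<\infty$ and $d_{\min}\le2\sigma_0$. □

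## 4 Lower Bounds

Fix an expert $k\ne0$. Under $\mathbf P_{\boldsymbol d}$, its normalized gains $\xi_t=-\ell_{t,k}/\sigma_k$ are independent signs with mean $-\delta$, where $\delta=d_k/\sigma_k$. Write

$$X_n=\sum_{t\le n}\xi_t,\qquad N_n=\sum_{t\le n}w_{t,k}.$$

**Safety forces weight.** The learner must profit whenever $X_n$ is exceptionally large. Its profit from expert $k$ must then have some variance, and that variance is at most the expected total weight on $k$.

**Lemma 4.1.** *Suppose that an algorithm has finite worst-case regret against expert $0$ at each time, and that $R_{n,k}\le B$ on all loss sequences. Then, under $\mathbf P_{\boldsymbol d}$,*

$$\mathbf E[N_n]\ge\mathbf E\big[(X_n-B/\sigma_k)_+^2\big].$$

*Proof.* Let $\bar w_t=\mathbf E[w_{t,k}\mid\xi_1,\dots,\xi_n]$. By independence across rounds, $\bar w_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. For $j\ne k$, the loss $\ell_{t,j}$ has nonnegative mean and is independent of $(\boldsymbol w_t,\xi_1,\dots,\xi_n)$. Taking the conditional expectation of $R_{n,k}\le B$ and dropping these experts gives

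$$X_n-B/\sigma_k\le\sum_{t\le n}\bar w_t\xi_t\le\sum_{t\le n}\bar w_t(\xi_t+\delta).$$

The last sum consists of martingale differences. Its second moment is $(1-\delta^2)\sum_{t\le n}\mathbf E[\bar w_t^2]\le\mathbf E[N_n]$. □

We combine this with a standard binomial estimate, proved in Appendix C.

**Lemma 4.2.** *Let $y\ge2$, $n\ge y^4$ and $0\le\delta\le2/(y\sqrt n)$. A sum $X_n$ of $n$ independent signs with mean $-\delta$ satisfies $\mathbf P\{X_n\ge y\sqrt n\}\gtrsim y^{-1}e^{-y^2/2}$.*

*Proof of Theorem 1.3(b).* Fix $k\in J$ and write $r=r_k$. Put

$$n=\big\lfloor r^{-2}\min\{T,\delta^{-2}\}\big\rfloor\ge3r^6,\qquad y=r+3/r\le7r/4 .$$

Since $r^2\le\sqrt n/r$ and $S\le\sigma_k/r$, the guarantee (1) gives $R_{n,k}\le\sigma_k(r+2/r)\sqrt n$. Also $n\ge y^4$ and $\delta\le1/(r\sqrt n)\le2/(y\sqrt n)$. The two lemmas yield

$$\mathbf E[N_T]\ge\mathbf E[N_n]\ge\frac n{r^2}\,\mathbf P\{X_n\ge y\sqrt n\}\gtrsim r^{-5}e^{-r^2/2}\min\{T,\delta^{-2}\}.$$

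Multiply by $d_k$ and sum over $k\in J$. □

**Safety forces heavy tails.** For the tail bound we use the guarantees against experts $k$ and $0$ together. Because the learner may not lose much relative to expert $0$, it has to start following expert $k$ early in a lucky streak. Streaks that end prematurely then produce large excess risk. Optimizing over the point at which the streak ends gives the two branches of $\theta$. The proof is in Appendix C.

**Proposition 4.3.** *Let $\sigma_k=2^k$ and $p>0$. Suppose that the worst-case regret of an algorithm against expert $0$ is finite at each time and at most $t^{1/2+o(1)}$. Suppose also that, uniformly over loss sequences,*

$$R_{\sigma_k^2,\,k}\le\sigma_k^2\sqrt{(2p+o(1))\ln\sigma_k}\qquad\text{as }k\to\infty.$$

*Then $p\ge1$, and $\mathbf P_{\mathbf 1}\{\mathcal E_\infty\ge x\}\ge x^{-\theta(p)-o(1)}$ as $x\to\infty$.*

*Proof of Main Theorem 1.2.* Part (a) was proved in Section 3. A $p$-safe algorithm meets the hypotheses of Proposition 4.3, which gives $p\ge1$ and the tail bound in (b).

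For the mean, let $t$ be large and choose the least $k$ with $\sigma_k\ge\sqrt t\ln t$. Safety gives $R_{t,k}\le\sigma_k(y-1)\sqrt t$ for some $y$ with $y^2=(p+o(1))\ln t$. Lemmas 4.1 and 4.2, with $n=t$ and $\delta=1/\sigma_k$, show that

$$\mathbf E[R_{t,0}]\ge\mathbf E[N_t]\ge t\,\mathbf P_{\mathbf 1}\{X_t\ge y\sqrt t\}\ge t^{1-p/2-o(1)}.\qquad\square$$

## 5 Discussion

For geometric scales, constant expected pseudoregret under a gap costs exactly a factor $\sqrt2$ in the leading worst-case constant. Finiteness of all moments of the excess risk cannot be had at any constant factor.

**Finitely many experts.** The conflict already appears with two experts. Take $\sigma_0=1$, a large $\sigma_1=\sigma$, $r_0=2$ and $r_1=\sqrt{2p\ln\sigma}$ with $1<p<2$. Let $S$ be as in Theorem 1.3(a). By that theorem, the least limiting pseudoregret compatible with (1) under $\mathbf P_{\boldsymbol d}$, for $d_1\le1$, is $\sigma^{2-p}/d_1$ up to powers of $\ln\sigma$. So a polynomial dependence on $\sigma_{\max}$ is necessary for sufficiently tight worst-case guarantees, and Corollary 3.2 removes it for slightly looser ones.

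**Scope of the lower bounds.** Proposition 4.3 uses the guarantee against expert $k$ only at time $\sigma_k^2$. It therefore also forces polynomial tails under guarantees of order $\sigma_k\sqrt{t\ln(2t\sigma_k)}$. It does not cover guarantees that are merely asymptotic in $t$ for each fixed $k$. The tail statements concern the excess risk, not the realized regret. The lower bounds on the mean extend to randomized algorithms with guarantees in expectation, by averaging their weights.

**Gap and Massart's condition.** Our upper bounds assume a gap, and our worst-case bounds grow with $t$ rather than $v_t$. They do not replace MUSCADA's second-order guarantees. With unbounded scales, a gap also no longer implies Massart's condition: each finite truncation of $\mathbf P_{\mathbf 1}$ satisfies it, with constant $\sigma_{\max}^2$, but $\mathbf P_{\mathbf 1}$ itself does not.

**Open problem.** A factor $r_k^6$ separates our necessary and sufficient conditions for luckiness. Is there a single series whose convergence characterizes it?

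## A Algorithm Analysis

The first lemma justifies exchanging expectations with sums over experts.

**Lemma A.1.** *If an algorithm guarantees $R_{t,0}\le B_t<\infty$ for each $t$, then $\langle\boldsymbol w_t,\boldsymbol\sigma\rangle$ and $\mathcal E_t$ are bounded by deterministic constants for each $t$.*

*Proof.* Extend any history of length $t-1$ by $\boldsymbol\ell_t=\boldsymbol\sigma$. The guarantee gives

$$\langle\boldsymbol w_t,\boldsymbol\sigma\rangle\le B_t+t\sigma_0+\sum_{i<t}\langle\boldsymbol w_i,\boldsymbol\sigma\rangle.$$

Use induction on $t$. For $\mathcal E_t$, use $d_k\le\sigma_k+\sigma_{k^*}$. □

### A.1 Proof of Lemma 2.1

We omit the index $k$. The function $\Psi_t$ is even and strictly convex, and $\Psi_t'(x)\to\infty$ as $x\to\infty$. Let $z_t\ge0$ solve $u\Psi_t'(z_t)=\varepsilon$. The minimum defining $f_t(x)$ is attained at $x'=\max\{x,z_t\}$. This gives the formula for the derivative, and hence convexity. Also $f_0(0)\le u\Psi_0(0)=0$.

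The series $\kappa(\eta)=\sum_{j\ge2}\eta^j/j$ shows that, for $|z|\le\eta<1$,

$$\frac{\eta^2}2\le\kappa(\eta)\le\frac{\eta^2}{2(1-\eta)}\qquad\text{and}\qquad e^{z-\kappa(\eta)}\le1+z.\tag{9}$$

*Claim 1.* Applying (9) with $z=\pm\eta g$ gives

$$\cosh(\eta(x+g))e^{-\kappa(\eta)}\le\cosh(\eta x)+\eta g\sinh(\eta x).$$

Hence $\Psi_{t+1}(x+g)\le\Psi_t(x)+g\Psi_t'(x)$ for all $x$. Since $x'+g\ge x+g$,

$$f_{t+1}(x+g)\le u\Psi_{t+1}(x'+g)-\varepsilon(x'+g)\le f_t(x)+g\big(u\Psi_t'(x')-\varepsilon\big)=f_t(x)+gf_t'(x).$$

*Claim 2.* Substitute $\eta=s/(r+\sqrt t)$ with $1\le s<r$. Then $\eta\beta_t=rs$, and (9) gives $t\kappa(\eta)\le s^2/2$. As $r\ge2$,

$$\Psi_t'(\beta_t)\ge\int_1^r\frac{\sinh(rs)}se^{-s^2/2}\,\mathrm ds\ge\frac{1-e^{-4}}{2r}\,e^{r^2/2}\int_0^1e^{-z^2/2}\,\mathrm dz>\frac{2e^{r^2/2}}{5r},$$

because the last integral is at least $5/6$. Thus $u\Psi_t'(\beta_t)-\varepsilon>1$.

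*Claim 3.* Since $e^{-\kappa(\eta)}=(1-\eta)e^\eta\ge1-\eta^2$, we have $1-e^{-t\kappa(\eta)}\le\min\{1,t\eta^2\}$. Therefore

$$\Psi_t\ge\Psi_t(0)\ge-\int_0^1\min\{\eta^{-2},t\}\,\mathrm d\eta\ge-2\sqrt t.$$

Claim 2 implies $z_t\le\beta_t$, so $\min f_t\ge-2u\sqrt t-\varepsilon\beta_t$. To the right of $\beta_t$, the slope of $f_t$ exceeds one. □

### A.2 Proof of Proposition 2.2

Define

$$F_t(a)=a+\sum_k\sigma_kf_{t,k}\Big(\frac{-L_{t,k}-a}{\sigma_k}\Big).$$

The series converges absolutely at $a=0$. This follows from (2), Claim 3 of Lemma 2.1, and the bound $f_{t,k}(x)\le u_k\Psi_t(t)$ for $x\le t$.

Let $w_k(a)=f_{t,k}'((-L_{t,k}-a)/\sigma_k)$. Since $|\Psi_t'(x)|\le e^{|x|}$, we have $0\le w_k(a)\le u_ke^{t+|a|/\sigma_k}$. By (2), the series $W(a)=\sum_kw_k(a)$ converges locally uniformly. Hence $F_t$ is finite and convex, with derivative $1-W$. Splitting the experts according to whether $\sigma_k\ge1$ also shows that $\sum_k\sigma_kw_k(a)<\infty$.

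The function $W$ is continuous, and strictly decreasing where positive. It exceeds one for very negative $a$ and tends to zero as $a\to\infty$. So $a_t$ exists, is unique, and minimizes $F_t$. Each weight is at most one, so Claim 2 gives (3).

Put $\Phi_t=F_t(a_t)$. Then $\Phi_0\le F_0(0)\le0$, and Claim 1 gives

$$\Phi_{t+1}\le F_{t+1}(a_t)\le\Phi_t-\langle\boldsymbol w_{t+1},\boldsymbol\ell_{t+1}\rangle.$$

The learner's cumulative loss is therefore at most $-\Phi_t$. For $t\ge1$, we have $\beta_{t,j}\le2r_j^2\sqrt t$. Claim 3 then yields, for every $k$,

$$\Phi_t\ge a_t+(-L_{t,k}-a_t-\sigma_k\beta_{t,k})-S\sqrt t.$$

Rearranging proves (1). □

## B Luckiness, Proof of Proposition 3.1

Let $Z_{t,k}=(\mathbf E[L_{t,k}]-L_{t,k})/\sigma_k$ and $\delta_k=d_k/\sigma_k$. By Hoeffding's lemma, $\exp(\eta Z_{t,k}-t\eta^2/2)$ is a supermartingale for every real $\eta$.

**The decomposition.** Put $D_t=b\sqrt t-\sigma_{k^*}Z_{t,k^*}$. For $t\ge t_0$, condition (4) implies

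$$\frac{-L_{t,k}-a_t}{\sigma_k}\le\frac{L_{t,k^*}-L_{t,k}+b\sqrt t}{\sigma_k}=Z_{t,k}+\frac{D_t-d_kt}{\sigma_k}.$$

Thus each $k\ne k^*$ with $d_kt\ge2D_t$ satisfies

$$w_{t+1,k}\le\hat w_{t,k}:=\min\big\{1,\ f_{t,k}'(Z_{t,k}-\delta_kt/2)\big\}.$$

The remaining suboptimal experts have $d_{\min}\le d_k<2D_t/t$ and total weight at most one. The decomposition therefore holds with

$$U=\sum_{t\ge1}\frac{2D_t}t\,\mathbf 1\{2D_t>d_{\min}t\},\qquad V_{T,k}=d_k\sum_{t=1}^T\hat w_{t,k}.$$

**The best expert.** Let $Y_t=1+|Z_{t,k^*}|/\sqrt t$. By Hoeffding's inequality, each moment of $Y_t$ is bounded by a constant depending only on its order. Since $b\ge\sigma_{k^*}$, we have $D_t\le b\sqrt t\,Y_t$. The $t$-th term of $U$ is thus at most

$$2b\,Y_t^3\,t^{-1/2}\min\Big\{1,\frac{4b^2}{d_{\min}^2t}\Big\}.$$

Comparison with an integral gives $\sum_{t\ge1}t^{-1/2}\min\{1,A/t\}\le4\sqrt A$. Minkowski's inequality now proves (5).

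**The other experts.** Fix $k\ne k^*$, and put $\alpha=\delta_k/2$ and $y_t=Z_{t,k}-\alpha t$. Define

$$M_t=\frac12e^{\alpha y_t}+\int_\alpha^1\frac{e^{\eta y_t-t\eta^2/2}}{2\eta}\,\mathrm d\eta,$$

omitting the integral if $\alpha\ge1$. We claim that $\Psi_t'(y_t)\le M_t$. This is clear for $y_t\le0$. For $y_t>0$, the ratio $\sinh(\eta y_t)/\eta$ increases in $\eta$, so the rates $\eta\le\alpha$ contribute at most $\sinh(\alpha y_t)\le\frac12e^{\alpha y_t}$. For the other rates, use $\kappa(\eta)\ge\eta^2/2$.

The process $M_t$ is a nonnegative supermartingale with $M_0\le\Lambda_k$, and

$$\mathbf E[M_t]\le\frac12e^{-\alpha^2t/2}+\int_\alpha^1\frac{e^{-\eta\alpha t}}{2\eta}\,\mathrm d\eta\le\Lambda_ke^{-\delta_k^2t/8}.\tag{10}$$

Summing the middle expression over $t\ge1$ gives at most $\alpha^{-2}+\frac12\alpha^{-2}=6/\delta_k^2$. Since $\hat w_{t,k}\le u_kM_t$, this and (10) prove (6).

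Because $\hat w_{t,k}\le1$, we have $\|\hat w_{t,k}\|_q\le(u_k\mathbf E[M_t])^{1/q}$. Summing over $t$ with (10) proves (7). Finally, $V_{\infty,k}>0$ requires $\sup_tM_t>\varepsilon_k/u_k$, so Ville's inequality proves (8). □

## C Lower Bounds

### C.1 Proof of Lemma 4.2

We use the bound $\binom ni\ge(2n)^{-1/2}e^{nH(i/n)}$, where $H$ is the binary entropy in nats [Cover and Thomas, 2006, Lemma 17.5.1]. For $|z|\le1$,

$$\ln2-H\Big(\frac{1+z}2\Big)=\sum_{i\ge1}\frac{z^{2i}}{2i(2i-1)}\le\frac{z^2}2+z^4.$$

Hence, for $0\le j\le n$ with the parity of $n$,

$$\mathbf P\{X_n=j\}\ge\frac1{\sqrt{2n}}\exp\Big(-\frac{j^2}{2n}-\frac{j^4}{n^3}\Big)\,(1-\delta^2)^{n/2}e^{-j\operatorname{artanh}\delta}.$$

The interval $[y\sqrt n,(y+4/y)\sqrt n]$ lies in $[0,n]$ and contains at least $\sqrt n/y$ such values of $j$. For each of them,

$$\frac{j^2}{2n}\le\frac{y^2}2+6,\qquad\frac{j^4}{n^3}\le16,\qquad j\delta\le4.$$

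Moreover, $n\delta^2\le1$ and $\delta\le1/4$. Each value thus has probability $\gtrsim n^{-1/2}e^{-y^2/2}$, and summing proves the claim. □

### C.2 Proof of Proposition 4.3

Write $\sigma=\sigma_k$ and $m=\sigma^2$. Asymptotics refer to $k\to\infty$. Choose $s>0$ with $s^2=(2p+o(1))\ln\sigma$ such that $R_{m,k}\le\sigma^2(s-1)$ on all loss sequences.

Consider sequences with $\ell_{t,0}=0$ and $\ell_{t,k}=-\sigma\xi_t$, where $\xi_t\in\{-1,1\}$. Let $G_t=-\sum_{i\le t}\langle\boldsymbol w_i,\boldsymbol\ell_i\rangle$ be the learner's gain. The two guarantees provide a deterministic $g=\sigma^{1+o(1)}$ such that

$$G_t\ge-g\quad\text{for all }t\le m,\qquad\qquad G_m\ge\sigma^2\quad\text{if }X_m\ge s\sigma.\tag{11}$$

Fix $\lambda\in[0,1)$ with $(1-\lambda)p<1$. Put $n=\lfloor\lambda m\rfloor$ and $\gamma=2-(1-\lambda)p>1$.

**Step 1: a partial streak forces a gain.** Take any history of length $n$ with $X_n\ge ns/\sigma$. Continue it to time $m$ with independent fair signs $\xi_t$ and with zero losses for all other experts. The learner's expected additional gain is zero. Apply Lemma 4.2 to the remaining $m-n$ signs, with $y=s\sqrt{1-n/m}$. It shows that $X_m\ge s\sigma$ with probability at least $\sigma^{-(1-\lambda)p-o(1)}$, uniformly over such histories. Taking expectations in (11) gives $G_n\ge\sigma^{\gamma-o(1)}-g$. As $\gamma>1$, there is a deterministic $h=\sigma^{\gamma+o(1)}$ such that

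$$G_n\ge h\qquad\text{whenever }X_n\ge ns/\sigma.\tag{12}$$

If $p<1$, we may take $\lambda=0$, and then (12) contradicts $G_0=0$. Hence $p\ge1$. From now on, $\lambda\in(1-1/p,1)$.

**Step 2: the gain requires weight.** Let $\mathbf Q$ be the law of the first $n$ rounds obtained from $\mathbf P_{\mathbf 1}$ by changing the mean of $\xi_t$ to $\mu=s/\sigma+2/\sqrt n$. By Chebyshev's inequality, the event

$$A=\{|X_n-\mu n|\le2\sqrt n\}$$

has $\mathbf Q(A)\ge3/4$. On $A$, (12) gives $G_n\ge h$.

Set $\nu=h/(6\sigma\mu)=\sigma^{\gamma+o(1)}$, and let $\tau=\max\{0\le t\le n:N_t\le\nu\}$. For $t\le n$, the event $\{t\le\tau\}=\{N_t\le\nu\}$ is determined before the loss of round $t$ is drawn. Under $\mathbf Q$, only expert $k$ has positive mean gain. Therefore

$$\mathbf E_{\mathbf Q}[G_\tau]\le\sigma\mu\,\mathbf E_{\mathbf Q}[N_\tau]\le h/6.$$

Suppose that $\mathbf Q\{N_n>\nu\}<1/2$. Then $\mathbf Q(A\cap\{\tau=n\})\ge1/4$, and (11) and (12) give $\mathbf E_{\mathbf Q}[G_\tau]\ge h/4-g$. This exceeds $h/6$ for large $k$, a contradiction. We conclude that

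$$\mathbf Q\big(A\cap\{N_n>\nu\}\big)\ge1/4.\tag{13}$$

**Step 3: change of measure.** Put $\delta=1/\sigma$. On the first $n$ rounds,

$$\ln\frac{\mathrm d\mathbf Q}{\mathrm d\mathbf P_{\mathbf 1}}=\frac n2\ln\frac{1-\mu^2}{1-\delta^2}+X_n(\operatorname{artanh}\mu+\operatorname{artanh}\delta).$$

We have $\mu=(s+O(1))/\sigma$ and $n=\lambda\sigma^2+O(1)$. On $A$, the right-hand side is thus $n\mu^2/2+O(s)=(\lambda p+o(1))\ln\sigma$. Since $\mathcal E_\infty\ge N_n$ under $\mathbf P_{\mathbf 1}$, (13) gives

$$\mathbf P_{\mathbf 1}\{\mathcal E_\infty>\nu\}\ge\sigma^{-\lambda p-o(1)}.$$

Given a large $x$, take the first large $k$ for which $\nu\ge x$. Successive scales differ by a factor of two, so $\sigma=x^{1/\gamma+o(1)}$. It follows that

$$\liminf_{x\to\infty}\frac{\ln\mathbf P_{\mathbf 1}\{\mathcal E_\infty\ge x\}}{\ln x}\ge-\frac{\lambda p}{2-(1-\lambda)p}.$$

The fraction on the right tends to $p-1$ as $\lambda\downarrow1-1/p$, and to $p/2$ as $\lambda\uparrow1$. The lower limit is therefore at least $-\theta(p)$. □
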